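\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\picom}{\pi^{\dagger}}
\newcommand{\pihat}{\widehat{\pi}}

\title{ARMOR by AM--GM: An Elementary Proof of the Guarantees\\
for Model-based Relative Pessimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the performance guarantee for ARMOR,
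the model-based offline RL algorithm of Xie, Bhardwaj, Jiang, and Cheng. We
factor the exponentiated score of one sample and apply the inequality of
arithmetic and geometric means (AM--GM). The means of the factors directly
display the squared total variation and reward errors. One use of Markov's
inequality then completes the statistical argument. The proof needs no
Hellinger distance, decoupling lemma, Hoeffding lemma, or Bernstein inequality.
It gives both the absolute performance bound and robust policy improvement for
the unmodified algorithm, with explicit constants.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), an agent has to choose a policy using
only previously recorded transitions. Such records may say little about large
parts of the environment, so the theory aims to compete with the policies whose
behavior the data does describe \citep[see][for a survey]{jiang2025}.

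Pessimism is the usual way to reach this goal. It can be imposed through
uncertainty penalties \citep{jin2021}, or by guarding against every value
function \citep{xie2021} or every model \citep{uehara2021} that fits the data.
\citet{cheng2022} apply it to the gain over the behavior policy. The ARMOR
algorithm of \citet{xie2022}, developed further by \citet{bhardwaj2023}, uses
models to apply it to the gain over any reference policy. Its main theorem says
that the output competes with every covered policy, provided that the reference
is also covered. A companion theorem says that the output is no worse than the
reference, whatever the coverage.

Most of the work behind these theorems goes into two facts about the
\emph{version space}, the set of models with a nearly maximal score: it contains
the true model, and all its members are accurate on the data distribution.
\citet{xie2022} prove each fact separately for transitions and for rewards,
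using results from \citet{agarwal2020} and \citet{xie2021}. A shorter route is
to bound one tempered exponential moment, following \citet{zhang2006}.
\citet{agarwal2022} and \citet{chen2022} do this in online RL for scores of the
same form. That route still separates the two losses, proves a sub-Gaussian
bound for the reward, and measures the transition error in Hellinger distance,
which must then be converted to total variation.

In this note, we replace those steps by one pointwise inequality. Consider a
single sample and compare a candidate model with the truth. Let $u$ be the
likelihood ratio of the transition, $w$ the reduction in squared reward loss,
$\tau$ the total variation error, and $\Delta$ the reward error. AM--GM for ten
numbers gives
\[
(ue^{w})^{1/10}\le\frac1{10}\Bigl(
\underbrace{(1+\tau)\min\{u,1\}}_{\text{mean }=\,1-\tau^2}
+\underbrace{\max\{u,1\}/(1+\tau)}_{\text{mean }\le\,1}
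+\underbrace{8e^{w/8}}_{\text{mean }\le\,8-\Delta^2/2}\Bigr).
\]
The first two conditional means come from the definition of total variation,
and the third from $e^x\le1+x+x^2$. The average of the right side therefore falls
short of $1$ by at least $(\tau^2+\Delta^2)/20$, and $\tau^2+\Delta^2$ is the
error through which ARMOR's coverage coefficient is defined. Both facts about the
version space follow by Markov's inequality.

We state the guarantees in Section~\ref{sec:main} and prove them in full in
Appendix~\ref{app:main}, without relying on any cited result.
Section~\ref{sec:discussion} compares the proof with earlier ones and identifies
the ideas that it borrows.

\section{Preliminaries}

\paragraph{Markov Decision Process}
All models share a state space, an action space, an initial distribution, and a
discount $\gamma\in[0,1)$. A model $M$ specifies mean rewards
$R_M(s,a)\in[0,1]$ and transition densities $P_M(\cdot|s,a)$ with respect to a
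common measure (counting measure for discrete states). Policies map states to
distributions over actions. We write $V_M^\pi$ for the discounted value function
of $\pi$ in $M$, and $J_M(\pi)=\E[V_M^\pi(s_0)]$ for its return. Values lie in
$[0,\Vmax]$, with the normalization $\Vmax\ge1$ (see
Section~\ref{sec:strength}).

The true model is $M^\star=(P^\star,R^\star)$, and $J=J_{M^\star}$. The
occupancy $d^\pi$ is the mixture, with weights $(1-\gamma)\gamma^t$, of the laws
of $(s_t,a_t)$ when $\pi$ runs in $M^\star$. The errors of a model $M$ are the
following functions of $(s,a)$:
\[
\tau_M=\frac12\int\bigl|P_M(\cdot|s,a)-P^\star(\cdot|s,a)\bigr|,
\qquad \Delta_M=R_M-R^\star,
\qquad \Ecal_M=\tau_M^2+\Delta_M^2.
\]

\paragraph{Offline RL}
The dataset $\Dcal$ contains $n$ i.i.d.\ tuples $(s,a,r,s')$, where
$(s,a)\sim\mu$, $s'\sim P^\star(\cdot|s,a)$, and $r\in[0,1]$ satisfies
$\E[r|s,a]=R^\star(s,a)$. Rewards may be deterministic or noisy, and the noise
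may depend on $s'$. The learner is given a policy class $\Pi$ and a finite model
class $\Mcal$.

\begin{assumption}[Realizability]\label{asm:real}
$M^\star\in\Mcal$.
\end{assumption}

\section{ARMOR and Its Guarantees}\label{sec:main}

Algorithm~\ref{alg:armor} recalls the method. As in the original, the maximum in
\eqref{eq:pihat} is taken to be attained. Ties may be broken arbitrarily, and we
use the conventions $\log0=-\infty$ and $e^{-\infty}=0$.

\begin{algorithm}[ht]
\caption{ARMOR \citep{xie2022}}\label{alg:armor}
\textbf{Input:} $\Dcal$, $\Mcal$, $\Pi$, a threshold $\alpha$, and a reference
policy $\piref$.
\begin{algorithmic}[1]
\State Score the models and keep those within $\alpha$ of the best:
\begin{gather*}
\Lcal(M)=\sum_{(s,a,r,s')\in\Dcal}
 \bigl[\log P_M(s'|s,a)-(R_M(s,a)-r)^2\bigr],\\
\Mcal_\alpha=\Bigl\{M\in\Mcal:\
 \Lcal(M)\ge\max_{M'\in\Mcal}\Lcal(M')-\alpha\Bigr\}.
\end{gather*}
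\State Return a policy with the largest worst-case gain over $\piref$:
\begin{equation}\label{eq:pihat}
\pihat\in\argmax_{\pi\in\Pi}\ \min_{M\in\Mcal_\alpha}
 \bigl[J_M(\pi)-J_M(\piref)\bigr].
\end{equation}
\end{algorithmic}
\end{algorithm}

Coverage is measured by how much the error of a model can grow when $\mu$ is
replaced by $d^\pi$. We use the coefficient of \citet{xie2022}, which extends
that of \citet{uehara2021} to unknown rewards.

\begin{definition}[Generalized single-policy concentrability]\label{def:C}
With $0/0=0$ and $x/0=\infty$ for $x>0$, let
\[
C_\Mcal(\pi)=\max_{M\in\Mcal}\frac{\E_{d^\pi}[\Ecal_M]}{\E_\mu[\Ecal_M]}.
\]
A bound that involves an infinite coefficient is read as vacuous.
\end{definition}

\begin{theorem}[Absolute performance]\label{thm:perf}
Let Assumption~\ref{asm:real} hold and let $\delta\in(0,1]$. There is an event
of probability at least $1-\delta$ on which, for every
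$\alpha\ge10\log(|\Mcal|/\delta)$, every reference policy $\piref$, and every
comparator $\picom\in\Pi$, Algorithm~\ref{alg:armor} satisfies
\[
J(\picom)-J(\pihat)\le
\Bigl[\sqrt{C_\Mcal(\picom)}+\sqrt{C_\Mcal(\piref)}\Bigr]
\frac{\Vmax}{1-\gamma}\sqrt{\frac{8\alpha}{n}}.
\]
\end{theorem}

At $\alpha=10\log(|\Mcal|/\delta)$, the last factor is at most
$9\sqrt{\log(|\Mcal|/\delta)/n}$. This is the main theorem of \citet{xie2022},
with its two unspecified constants equal to $10$ and $9$. The reference policy
need not belong to $\Pi$. When it does, the same argument gives their second
theorem.

\begin{theorem}[Robust strong policy improvement]\label{thm:rpi}
On the event of Theorem~\ref{thm:perf}, we have $J(\pihat)\ge J(\piref)$ for
every $\alpha\ge10\log(|\Mcal|/\delta)$ and every $\piref\in\Pi$.
\end{theorem}

\section{The Factorization Argument}\label{sec:discussion}

\subsection{Why split the likelihood ratio?}

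When two densities have the same support, their ratio $u$ has mean $1$ however
far apart they are. Its two factors $\min\{u,1\}$ and $\max\{u,1\}$ do detect
the distance: their means are $1-\tau$ and $1+\tau$. These deviations would
cancel in an arithmetic mean. We therefore move a factor $1+\tau$ from the
second to the first. The product is unchanged, and the means become $1-\tau^2$
and $1$.

The reward supplies the remaining factors. Cutting $e^w$ into eight equal pieces
makes the linear term of the exponential dominate the quadratic term in
expectation. After AM--GM we have a sum, so dependence between the reward and
the next state plays no role, and averaging over $(s,a)$ is immediate.

\subsection{What is simpler than before?}

Table~\ref{tab:compare} lists the ingredients of three proofs of the statistical
step. The middle column is the shortest alternative that we know how to assemble
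from the literature. It adapts the tempered analyses of
\citet[Appendix~B]{agarwal2022} and \citet{chen2022}, which do not themselves
treat ARMOR. Its treatment of the likelihood through the Hellinger affinity
remains in use in recent work \citep[e.g.,][]{hu2026}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & \citet{xie2022} & Tempered route & This note\\
\midrule
Tail bounds & four & one & one\\
Transitions & decoupling, Hellinger affinity & Hellinger affinity
 & definition of $\tau$\\
Conversion to $\tau$ & Le Cam's inequality & Le Cam's inequality & none\\
Rewards & two least-squares bounds & Hoeffding's lemma & $e^x\le1+x+x^2$\\
Joining the losses & union bound & H\"older or Jensen & AM--GM\\
\bottomrule
\end{tabular}
\caption{Ingredients used to control the version space.}\label{tab:compare}
\end{table}

The saving over the tempered route is that one convexity step now suffices. The
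AM--GM inequality that separates the two losses also produces $\tau^2$. There is
no intermediate distance to introduce and convert, and no sub-Gaussian estimate
to prove.

The components have classical sources. Tempering followed by Markov's inequality
is the method used by \citet{zhang2006}. The identity
$pq=\min\{p,q\}\max\{p,q\}$ comes from the standard proof of Le Cam's inequality
\citep[Lemma~2.3]{tsybakov2009}, and our rescaling is a linearized form of the
Cauchy--Schwarz step there. Bounding the second moment of the excess squared
loss by its mean is standard in regression \citep[e.g.,][]{lee1998}. The
simulation lemma goes back to \citet{kearns2002}, and the final comparison of
policies is that of \citet{xie2022}. Our contribution is the combined
factorization \eqref{eq:amgm} and the shorter argument that it allows.

\subsection{Is any strength lost?}\label{sec:strength}

The algorithm, the coverage coefficient, and the dependence on every parameter
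are those of the original theorem. The Hellinger route also bounds a stronger
distance along the way. We do not obtain that bound, and neither theorem needs
it.

The normalization $\Vmax\ge1$ is used implicitly by \citet{xie2022} when they
merge the reward and transition errors, and it is explicit in
\citet{bhardwaj2023}. If values have a smaller range, Theorem~\ref{thm:perf}
applies with $\Vmax=1$. Appendix~\ref{app:scale} shows that the bound would be
false for arbitrarily small $\Vmax$, so every proof needs some such convention.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2020)]{agarwal2020}
A.~Agarwal, S.~Kakade, A.~Krishnamurthy, and W.~Sun.
FLAMBE: Structural complexity and representation learning of low rank MDPs.
\emph{NeurIPS}, 2020. arXiv:2006.10814.

\bibitem[Agarwal and Zhang(2022)]{agarwal2022}
A.~Agarwal and T.~Zhang.
Model-based RL with optimistic posterior sampling: Structural conditions and
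sample complexity. \emph{NeurIPS}, 2022. arXiv:2206.07659.

\bibitem[Bhardwaj et~al.(2023)]{bhardwaj2023}
M.~Bhardwaj, T.~Xie, B.~Boots, N.~Jiang, and C.-A.~Cheng.
Adversarial model for offline reinforcement learning.
\emph{NeurIPS}, 2023. arXiv:2302.11048.

\bibitem[Chen et~al.(2022)]{chen2022}
F.~Chen, S.~Mei, and Y.~Bai.
Unified algorithms for RL with decision-estimation coefficients: PAC,
reward-free, preference-based learning, and beyond. arXiv:2209.11745, 2022.

\bibitem[Cheng et~al.(2022)]{cheng2022}
C.-A.~Cheng, T.~Xie, N.~Jiang, and A.~Agarwal.
Adversarially trained actor critic for offline reinforcement learning.
\emph{ICML}, 2022. arXiv:2202.02446.

\bibitem[Hu et~al.(2026)]{hu2026}
H.~Hu, J.~Qian, and D.~Simchi-Levi.
Model-based reinforcement learning with double oracle efficiency in policy
optimization and offline estimation. arXiv:2605.00393, 2026.

\bibitem[Jiang and Xie(2025)]{jiang2025}
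N.~Jiang and T.~Xie.
Offline reinforcement learning in large state spaces: Algorithms and
guarantees. arXiv:2510.04088, 2025.

\bibitem[Jin et~al.(2021)]{jin2021}
Y.~Jin, Z.~Yang, and Z.~Wang.
Is pessimism provably efficient for offline RL?
\emph{ICML}, 2021. arXiv:2012.15085.

\bibitem[Kearns and Singh(2002)]{kearns2002}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Lee et~al.(1998)]{lee1998}
W.~S.~Lee, P.~L.~Bartlett, and R.~C.~Williamson.
The importance of convexity in learning with squared loss.
\emph{IEEE Transactions on Information Theory}, 44(5):1974--1980, 1998.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Uehara and Sun(2021)]{uehara2021}
M.~Uehara and W.~Sun.
Pessimistic model-based offline reinforcement learning under partial coverage.
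arXiv:2107.06226, 2021.

\bibitem[Xie et~al.(2021)]{xie2021}
T.~Xie, C.-A.~Cheng, N.~Jiang, P.~Mineiro, and A.~Agarwal.
Bellman-consistent pessimism for offline reinforcement learning.
\emph{NeurIPS}, 2021.

\bibitem[Xie et~al.(2022)]{xie2022}
T.~Xie, M.~Bhardwaj, N.~Jiang, and C.-A.~Cheng.
ARMOR: A model-based framework for improving arbitrary baseline policies with
offline data. arXiv:2211.04538, 2022.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang.
From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information
complexity density estimation.
\emph{Annals of Statistics}, 34(5):2180--2210, 2006.

\end{thebibliography}

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Technical Tools}

\begin{lemma}[Simulation lemma]\label{lem:sim}
For every $M\in\Mcal$ and every policy $\pi$,
\[
|J_M(\pi)-J(\pi)|\le\frac{\Vmax}{1-\gamma}\sqrt{2\,\E_{d^\pi}[\Ecal_M]}.
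\]
\end{lemma}

\begin{proof}
Put $V=V_M^\pi$ and $(PV)(s,a)=\int P(\cdot|s,a)V$. Along a trajectory of $\pi$
in $M^\star$, we have
$V(s_0)=\sum_{t\ge0}\gamma^t\bigl(V(s_t)-\gamma V(s_{t+1})\bigr)$.
Take expectations, substitute the Bellman equation
$V(s_t)=\E_{a_t\sim\pi}[(R_M+\gamma P_MV)(s_t,a_t)]$, and subtract $J(\pi)$:
\[
J_M(\pi)-J(\pi)=\frac1{1-\gamma}\,
\E_{d^\pi}\bigl[\Delta_M+\gamma(P_M-P^\star)V\bigr].
\]
Since $0\le V\le\Vmax$ and $\Vmax\ge1$, the integrand has absolute value at most
$|\Delta_M|+\Vmax\tau_M\le\Vmax\sqrt{2\Ecal_M}$. Concavity of the square root
gives the claim.
\end{proof}

\subsection{Guarantees about the Version Space}

\begin{lemma}\label{lem:space}
Under Assumption~\ref{asm:real}, with probability at least $1-\delta$, every
$\alpha\ge10\log(|\Mcal|/\delta)$ satisfies
\[
M^\star\in\Mcal_\alpha
\qquad\text{and}\qquad
\E_\mu[\Ecal_M]\le4\alpha/n\quad\text{for all }M\in\Mcal_\alpha.
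\]
\end{lemma}

\begin{proof}
Fix $M$, consider one sample, and condition on $(s,a)$. Write
$p=P^\star(\cdot|s,a)$ and $q=P_M(\cdot|s,a)$, and abbreviate
$\tau=\tau_M(s,a)$ and $\Delta=\Delta_M(s,a)$. Almost surely $p(s')>0$, and the
sample contributes the factor $ue^w$ to $e^{\Lcal(M)-\Lcal(M^\star)}$, where
\[
u=\frac{q(s')}{p(s')},\qquad
w=(R^\star-r)^2-(R_M-r)^2=\Delta\,(2r-R^\star-R_M).
\]
Because $u=\min\{u,1\}\max\{u,1\}$, AM--GM for ten numbers, eight of them equal
to $e^{w/8}$, gives
\begin{equation}\label{eq:amgm}
10\,(ue^w)^{1/10}\le
(1+\tau)\min\{u,1\}+\frac{\max\{u,1\}}{1+\tau}+8e^{w/8}.
\end{equation}
The minimum and maximum of $p$ and $q$ are $(p+q\mp|p-q|)/2$, so
\[
\E\min\{u,1\}=\int\min\{p,q\}=1-\tau,\qquad
\E\max\{u,1\}=\int_{p>0}\max\{p,q\}\le1+\tau.
\]
Also $|w|\le1$, $w^2\le4\Delta^2$, and $\E w=-\Delta^2$. As $e^x\le1+x+x^2$ for
$|x|\le1$,
\[
\E\bigl[8e^{w/8}\bigr]\le8+\E w+\E[w^2]/8\le8-\Delta^2/2.
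\]
The right side of \eqref{eq:amgm} thus has conditional mean at most
$10-\tau^2-\Delta^2/2\le10-\Ecal_M/2$. Averaging over $(s,a)\sim\mu$ and
multiplying over the $n$ independent samples, we get
\[
\E\,e^{(\Lcal(M)-\Lcal(M^\star))/10}
\le\bigl(1-\E_\mu[\Ecal_M]/20\bigr)^n\le e^{-n\E_\mu[\Ecal_M]/20}.
\]
By Markov's inequality and a union bound over $\Mcal$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:event}
\Lcal(M)-\Lcal(M^\star)+\frac n2\,\E_\mu[\Ecal_M]\le10\log(|\Mcal|/\delta)
\qquad\text{for all }M\in\Mcal.
\end{equation}
The right side is at most $\alpha$. Dropping the nonnegative error term shows
that $M^\star\in\Mcal_\alpha$. For $M\in\Mcal_\alpha$ we have
$\Lcal(M)-\Lcal(M^\star)\ge-\alpha$, so \eqref{eq:event} gives
$\frac n2\E_\mu[\Ecal_M]\le2\alpha$.
\end{proof}

\subsection{Proof of the Main Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:perf} and~\ref{thm:rpi}]
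Work on the event of Lemma~\ref{lem:space}, which involves no policy. Let $M$
minimize $J_M(\picom)-J_M(\piref)$ over $\Mcal_\alpha$. Since
$M^\star\in\Mcal_\alpha$ and $\pihat$ solves \eqref{eq:pihat},
\[
J(\pihat)-J(\piref)
\ge\min_{M'\in\Mcal_\alpha}\bigl[J_{M'}(\pihat)-J_{M'}(\piref)\bigr]
\ge J_M(\picom)-J_M(\piref).
\]
Rearranging,
\begin{equation}\label{eq:compare}
J(\picom)-J(\pihat)\le
\bigl[J(\picom)-J_M(\picom)\bigr]-\bigl[J(\piref)-J_M(\piref)\bigr].
\end{equation}
Definition~\ref{def:C} and Lemma~\ref{lem:space} give
$\E_{d^\pi}[\Ecal_M]\le4\alpha\,C_\Mcal(\pi)/n$ for every $\pi$. Applying
Lemma~\ref{lem:sim} to each bracket in \eqref{eq:compare} proves
Theorem~\ref{thm:perf}. If $\piref\in\Pi$, take $\picom=\piref$. The two brackets
then cancel, which proves Theorem~\ref{thm:rpi}.
\end{proof}

\section{Proofs for Section~\ref{sec:discussion}}\label{app:scale}

The following example, which is not used above, shows that $\Vmax$ cannot be
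arbitrarily small in Theorem~\ref{thm:perf}. Fix $\delta=1/2$ and any
$\alpha>0$. For $n\ge\alpha$, put $\eta=\sqrt{\alpha/n}$. Take $\gamma=0$, one
state, two actions, and two models with deterministic rewards $(\eta,0)$ and
$(0,\eta)$, the first being true. Let $\Pi$ contain all policies, and let $\mu$
and $\piref$ be uniform. All values lie in $[0,\eta]$, and $C_\Mcal(\pi)=1$ for
every $\pi$.

The two scores differ by $n\eta^2=\alpha$, so both models are kept. A policy
that plays the first action with probability $x$ gains $\pm\eta(x-1/2)$ over
$\piref$ in the two models. Hence $\pihat$ is uniform, and it loses $\eta/2$
against the first action. A bound with $\Vmax=\eta$ would make this loss
$O(\eta/\sqrt n)$, which fails as $n\to\infty$.

\end{document}
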